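# ON THE NOISE INHERENT IN $L^1$ AND $L^p$ BANDWIDTH SELECTION

Claude

*Autonomous unpublished manuscript*

*How closely can a data-driven bandwidth follow the bandwidth that minimizes the $L^p$ error of a kernel density estimator? The exact minimax exponent is found for every $1\le p<\infty$. For twice differentiable densities, the familiar rate $n^{-1/10}$ holds only for $p=2$. In $L^1$ the rate is $n^{-2/25+o(1)}$ if the density is bounded away from zero, and logarithmic if it may vanish.*

*Key words and phrases.* Bandwidth selection, integrated absolute error, minimax rate, moment matching, second order optimality.

## 1. Introduction

Let $X_1,\dots,X_n$ be a sample from a density $f$, and let

$$\hat f_h(x)=n^{-1}\sum_{i=1}^nK_h(x-X_i),\qquad K_h(x)=h^{-1}K(x/h).$$

Measure the error of this estimator on an interval $I$ by

$$\Delta(h,f)=\int_I|\hat f_h-f|^p,\qquad 1\le p<\infty .$$

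The best bandwidth for the observed sample is the minimizer $\hat h_f$ of $\Delta(\cdot,f)$. The noise in a data-driven choice $\hat h$ is described by

$$B(\hat h,f)=\frac{|\hat h-\hat h_f|}{\hat h_f},\qquad R(\hat h,f)=\frac{\Delta(\hat h,f)-\Delta(\hat h_f,f)}{\Delta(\hat h_f,f)} .$$

For $p=2$ these quantities are well understood. Hall and Marron (1987a) proved that, over densities with a bounded second derivative, no selector makes them of smaller order than $n^{-1/10}$ and $n^{-1/5}$. Cross-validation attains these orders (Hall and Marron (1987b)). Further smoothness does not improve them (Hall and Marron (1991)), although it improves the constant (Hall and Johnstone (1992)).

In their Remark 3.3, Hall and Marron (1987a) raised the same question for the $L^1$ norm advocated by Devroye and Györfi (1985). They judged it out of reach, and regarded the choice of norm as a secondary matter. Later work on other norms has concentrated on first order behavior. Hall and Wand (1988) and Devroye (1989) gave selectors that are asymptotically optimal in $L^1$ at each sufficiently regular density. Devroye and Lugosi (1996) came within a factor of three of the optimum for all densities, and Goldenshluger and Lepski (2011) proved $L^p$ oracle inequalities with constant factors. We know of no determination of the best rates for $B$ and $R$ over twice differentiable densities when $p\ne2$.

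In this paper the rates are found, and they turn out to depend strongly on the norm. For twice differentiable densities the best rate for $B$, up to a factor $n^{o(1)}$, is as follows. The rate for $R$ is its square.

| Loss | $f$ bounded away from zero on $I$ | $f$ may vanish |
|---|---|---|
| $p=2$ | $n^{-1/10}$ | $n^{-1/10}$ |
| $p=4,6,8,\dots$ | $n^{-2(p-1)/(25p-30)}$ | $n^{-2(p-1)/(25p-30)}$ |
| all other $p$, including $p=1$ | $n^{-2/25}$ | no power of $n$ |

Section 2 states this for all smoothness between two and three, and Section 3 contains remarks. The lemmas are stated in Section 4. The proofs, including the construction of a selector that attains the rates, occupy the remaining sections.

## 2. Main theorems

Let $K$ be a symmetric probability density, supported in $[-1,1]$, with a Hölder continuous second derivative. Put $\kappa=\int K^2$ and $\mu=\int u^2K(u)\,du$. Let $I$ be a compact interval, and let $f_0$ be a density with three bounded derivatives such that $f_0''\not\equiv0$ on $I$. For $0\le\alpha\le1$ and $g\in C^2(\mathbb R)$ put

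$$\|g\|_\alpha=\max_{j\le2}\sup|g^{(j)}|+\sup_{x\ne y}\frac{|g''(x)-g''(y)|}{|x-y|^\alpha}.$$

Let $\mathscr F$ be the class of densities with $\|f-f_0\|_\alpha\le\eta$. Thus $\alpha=0$ is the case of two bounded derivatives. We consider two situations:

(P) $f_0$ is positive on $I$;

(Z) $f_0$ is zero on some subinterval of $I$.

Let $Z$ be standard normal and $\beta_0=\mu f_0''/2$. The rescaled error at $h=tn^{-1/5}$ has the limit

$$M_0(t)=\int_IE\big|t^2\beta_0(x)+\{\kappa f_0(x)/t\}^{1/2}Z\big|^p\,dx,$$

which has a unique minimizer $t_0>0$ (Lemma 4.2). Fix any compact interval $T\subset(0,\infty)$ with $t_0$ in its interior. As in Hall (1983), bandwidths range over $n^{-1/5}T$. We take $\hat h_f$ to be the smallest minimizer of $\Delta(\cdot,f)$ in this range. A *selector* is any measurable function of the sample with values in it.

Say that $p$ is *even* if it is an even integer. For $k\ge1$ define

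$$e_k=\frac{k(2+\alpha k)}{(5+2\alpha)k-1},$$

and put

$$e=\begin{cases}\min_{1\le k\le p-1}e_k,& p\text{ even},\\ \inf_{k\ge1}e_k,& p\text{ not even, under (P)},\\ \min\{p\alpha,\ \inf_{k\ge1}e_k\},& p\text{ not even, under (Z)}.\end{cases}$$

There is an $\eta_0>0$, depending on $K,p,I,T$ and $f_0$, such that the following theorems hold for every $0<\eta\le\eta_0$.

**THEOREM 2.1.** *For every $\varepsilon>0$ and every selector $\hat h$,*

$$\lim_{n\to\infty}\sup_{f\in\mathscr F}P_f\big[B(\hat h,f)>n^{-e/5-\varepsilon}\ \text{ and }\ R(\hat h,f)>n^{-2e/5-\varepsilon}\big]=1 .$$

**THEOREM 2.2.** *For every $\varepsilon>0$ there is a selector $\hat h$ such that*

$$\lim_{n\to\infty}\sup_{f\in\mathscr F}P_f\big[B(\hat h,f)>n^{-e/5+\varepsilon}\ \text{ or }\ R(\hat h,f)>n^{-2e/5+\varepsilon}\big]=0 .$$

*It depends only on $K,p,I,T,\alpha,\varepsilon$ and on which of* (P) *and* (Z) *holds.*

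For $p=1$ and $\alpha=0$ the exponent under (Z) is zero. The next result describes this case more closely.

**THEOREM 2.3.** *Let $p=1$ and $\alpha=0$, and assume* (Z). *For every selector,*

$$\lim_{n\to\infty}\sup_{f\in\mathscr F}P_f\big[B>(\log n)^{-30}\ \text{ and }\ R>(\log n)^{-60}\big]=1 .$$

*For some selector,*

$$\lim_{n\to\infty}\sup_{f\in\mathscr F}P_f\big[B>(\log n)^{-1/60}\ \text{ or }\ R>(\log n)^{-1/30}\big]=0 .$$

## 3. Remarks

**REMARK 3.1.** Error over the whole line is included. Suppose that the support of $f_0$ is interior to a compact interval $I'$, which is interior to $I$. Then (Z) holds, and all the densities used in the lower bounds may be taken to be supported in $I'$. For such densities and large $n$, $\Delta$ is the integral over the line. Thus Theorem 2.3 applies to the ordinary $L^1$ distance and to compactly supported members of the class of Hall and Marron (1987a).

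**REMARK 3.2.** We have $e_1=1/2$, $e_k>2/5$ and

$$e_k-\tfrac12=\frac{(k-1)(2\alpha k-1)}{2\{(5+2\alpha)k-1\}} .$$

So for every $p\ne2$ the rate is polynomially slower than $n^{-1/10}$ when $\alpha<1/4$. For $p=1$ under (Z), the exponent $e/5$ is simply $\min(\alpha/5,1/10)$. For $p=1$ under (P), the minimizing $k$ tends to infinity as $\alpha\downarrow0$, so the formula for the exponent changes infinitely often.

**REMARK 3.3.** The reason that $p=2$ is special is orthogonality. Oscillations of $f$ that are too fine to be detected add to the squared error an amount that is almost independent of $h$. In any other norm they interact with the bias and the variance, and so they move the optimum. The number $e_k$ measures the effect of oscillations whose amplitudes are hidden in their $k$th moment.

This source of noise is different from the randomness of $\hat h_f$. By Lemma 4.3, $\hat h_f$ is always within relative distance $n^{-1/10+\varepsilon}$ of a deterministic bandwidth. When $e<1/2$, it is that bandwidth which cannot be estimated.

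**REMARK 3.4.** Moment matching priors, unbiased estimation of approximating polynomials, and the special role of even $p$ are familiar from the estimation of norms. See Lepski, Nemirovski and Spokoiny (1999), Cai and Low (2011), Han, Jiao and Mukherjee (2020) and Goldenshluger and Lepski (2022). Expansion about a pilot estimator is used by Bickel and Ritov (1988) and Birgé and Massart (1995). Multiscale expansions of polynomial functionals appear in Kerkyacharian and Picard (1996) and Tchetgen, Li, Robins and van der Vaart (2008). We use all of these ideas. For $p=1$ the function $M_0$ is that of Devroye and Györfi (1985) and Hall and Wand (1988). The use of $n^{-1/2}$ perturbations at the start of Section 5 follows Hall and Marron (1991).

**REMARK 3.5.** We do not identify the factors $n^{o(1)}$ in Theorems 2.1 and 2.2, or the exact power of $\log n$ in Theorem 2.3. The selector is designed to attain the exponent, and no claim is made about its behavior in small samples.

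## 4. Notation and statement of lemmas

Put $m=n^{1/5}$ and $h=t/m$, and let a dot denote $\partial/\partial t$. Write $\hat t=m\hat h$ and $\hat t_f=m\hat h_f$. The symbols $c,C,c_1,C_1$ denote positive constants that do not depend on $n,t,x$ or $f\in\mathscr F$, and $n$ is always large. Define

$$Y_t=m^2(\hat f_{t/m}-f),\qquad D(t)=\int_I|Y_t|^p=m^{2p}\Delta(t/m,f),$$

$$b_t=m^2(K_{t/m}*f-f),\qquad \beta=\mu f''/2,\qquad \sigma=(\kappa f+m^{-2})^{1/2},\qquad s_t=t^{-1/2}\sigma .$$

Both $b_t$ and $\dot b_t$ vanish at $t=0$, and $\ddot b_t(x)=\int u^2K(u)f''(x-tu/m)\,du$. Hence

$$|\partial_t^i(b_t-t^2\beta)|\le Cm^{-\alpha},\qquad i=0,1,2. \tag{4.1}$$

Here $\alpha$ may be replaced by 1 when $f'''$ is bounded. Since $f\ge0$, we have $f'^2\le2f\sup|f''|$. Therefore

$$|\sigma(x)-\sigma(y)|\le C|x-y|,\qquad \sigma\ge1/m. \tag{4.2}$$

Let $\Psi(b,s)=E|b+sZ|^p$, $\Psi_k=\partial_b^k\Psi$ and $\psi(z)=\Psi(z,1)$. The deterministic approximation to $D$ is

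$$M(t)=M_f(t)=\int_I\Psi(b_t,s_t)\,dx .$$

Since $\partial_s\Psi=s\Psi_2$,

$$M'(t)=\int_I\Lambda(b_t,\dot b_t,s_t)\,dx,\qquad \Lambda(b,d,s)=d\,\Psi_1(b,s)-\frac{s^2}{2t}\Psi_2(b,s). \tag{4.3}$$

Call an integer $k\ge1$ *admissible* if $p$ is not even or $k\le p-1$. The following lemmas are proved in the Appendix.

**LEMMA 4.1.** (i) *For $s>0$, $|\partial_b^k\partial_s^l\Psi|\le C_{kl}(|b|+s)^{p-k-l}$.*

(ii) *For bounded $b$ and $s$, $|\Psi_k|\le C(k!)^{1/2}s^{-k}$, with $C$ independent of $k$.*

(iii) *At $d=2b/t$ we have $\partial_b^k\Lambda(b,d,s)=(2t)^{-1}s^{p-k}\chi_k(b/s)$, where*

$$\chi_k(z)=5z\psi^{(k+1)}(z)-(p-k)\psi^{(k)}(z).$$

*For admissible $k$, $\chi_k$ is entire and not constant. If $k$ is even and $p$ is not, then $\chi_k(0)\ne0$.*

**LEMMA 4.2.** *$M_0$ has a unique minimizer $t_0$. If $\eta_0$ is small, then $c\le M\le C$ on $T$, and $M$ has a minimizer $t_f$ interior to $T$ with*

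$$(t-t_f)M'(t)\ge c(t-t_f)^2,\qquad t\in T.$$

*Moreover $t_f\to t_0$ as $\|f-f_0\|_\alpha+n^{-1}\to0$.*

**LEMMA 4.3.** *Let $\gamma>0$. With probability tending to one uniformly in $f\in\mathscr F$, we have for all $t\in T$ that $c\le D(t)\le C$ and*

$$\tfrac12\{M(t)-M(t_f)\}-m^{\gamma-1}\le D(t)-\min_TD\le2\{M(t)-M(t_f)\}+m^{\gamma-1}.$$

*In particular, $|\hat t_f-t_f|\le Cm^{(\gamma-1)/2}$.*

Where $f_0>0$, put $\bar s=(\kappa f_0/t_0)^{1/2}$ and

$$\Gamma_k=(2t_0)^{-1}\bar s^{\,p-k}\chi_k(t_0^2\beta_0/\bar s).$$

By (4.1) and Lemma 4.1(iii), $\Gamma_k$ is the limit of $\partial_b^k\Lambda(b_t,\dot b_t,s_t)$ for $f=f_0$, as $n\to\infty$ and $t\to t_0$.

**LEMMA 4.4.** *Let $f=f_0$, and let $g$ be a smooth function with compact support in $I\cap\{f_0>0\}$. Let $\tau=m^{-1/2}/\log n$ and $r=m^{-1/2-\gamma}$, where $0<\gamma<1/10$. Put*

$$D_q(t)=\int_I|Y_t-q\tau g|^p,\qquad \nabla_q(t)=\{D_q(t+r)-D_q(t)\}/r .$$

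*Then for fixed $q,q'$ and any $\varepsilon_n\to0$,*

$$\nabla_{q'}(t')-\nabla_q(t)=(q-q')\tau\int g\Gamma_1+o_p(\tau),$$

*uniformly in $|t-t_0|\le\varepsilon_n$ and $|t'-t|\le2r$.*

## 5. Proof of Theorem 2.1

It is enough to prove the theorem with $e$ replaced by each of the following numbers:

- $1/2$;
- $e_k$, when $k$ is admissible and $e_k<1/2$;
- $p\alpha$, when $p$ is not even, (Z) holds and $p\alpha<1/2$.

Choose a compact interval $J_0$, interior to $I$, on which $f_0>0$. We may suppose that $f_0$ is real analytic on no subinterval of $J_0$. For otherwise, shrink $J_0$ to such a subinterval, and add to $f_0$ a small $C^\infty$ function that has integral zero, is supported near $J_0$, and is nowhere analytic on $J_0$. A small ball about the new density lies in $\mathscr F$, and the new $t_0$ is still interior to $T$.

It follows that

$$\Gamma_k\text{ is not constant on }J_0\text{, for each admissible }k. \tag{5.1}$$

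Indeed, $z=t_0^2\beta_0/\bar s$ is a multiple of $f_0''/f_0^{1/2}$. Either $z$ is constant, or it takes a value at which $\chi_k'\neq0$. In both cases, constancy of $\Gamma_k$ would make $f_0$ solve an analytic equation $f_0''=F(f_0)$ on a subinterval, and $f_0$ would be analytic there.

*The exponent $1/2$.* By (5.1) there is a smooth $g$, supported in $J_0$, with $\int g=0$ and $\int g\Gamma_1>0$. Fix an integer $Q$. In the notation of Lemma 4.4, let

$$f_q=f_0+qm^{-2}\tau g,\qquad q=1,\dots,Q .$$

These densities lie in $\mathscr F$. Since $nm^{-4}\tau^2\to0$, the total variation distance between the laws of the sample under $f_q$ and under $f_0$ tends to zero. So we may compute all probabilities under $f_0$.

The rescaled loss for $f_q$ is $D_q$. Let $\bar D_q=D_q-\min_TD_q$, and let $\mathscr G_q$ be the set of points within $r/2$ of $\{t\in T:\bar D_q(t)\le r^2\}$. By Lemmas 4.2 and 4.3, with probability tending to one all these sets lie within some $\varepsilon_n\to0$ of $t_0$. Lemma 4.4 shows that, for $q>q'$ and $t,t'$ in this neighborhood with $|t-t'|\le r$,

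$$\bar D_q(t)+\bar D_{q'}(t')\ge-r\nabla_q(t)+r\nabla_{q'}(t'-r)\ge cr\tau>2r^2 .$$

Thus the sets $\mathscr G_q$ are disjoint with probability tending to one, and $P[\hat t\in\mathscr G_q]\le Q^{-1}+o(1)$ for some $q$. When $\hat t\notin\mathscr G_q$ and $\min D_q\le C$, we have $B\ge cr$ and $R\ge cr^2$. Since $Q$ and $\gamma$ are arbitrary, this case is proved.

The other two cases rest on the following lemma.

**LEMMA 5.1.** *Let $\rho_n\ge m^{-1/2+c}$. For $0\le u\le1$ let $\pi_u$ be priors on $\mathscr F$, depending on $n$, and let $P_u$ be the corresponding laws of the sample. Suppose that for each fixed $u$:*

(i) *the total variation distance between $P_u$ and $P_0$ tends to zero;*

(ii) *$\sup_T|M_f''|\le C$ on the support of $\pi_u$;*

(iii) *$M_f'(t_*)/\rho_n\to c_0u$ in $\pi_u$-probability.*

*Here $t_*=t_{*n}\in T$, $c_0\ne0$ and $C$ do not depend on $u$. Then for every selector and every $r_n=o(\rho_n)$,*

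$$\sup_{f\in\mathscr F}P_f[B>r_n,\ R>r_n^2]\to1 .$$

**PROOF.** By (ii) and Lemma 4.2, $|M_f'(t_*)|$ lies between two constant multiples of $|t_f-t_*|$. Hence, for $u>0$,

$$c_1u\rho_n\le|t_f-t_*|\le C_1u\rho_n$$

with $\pi_u$-probability tending to one. Choose $Q$ positive values of $u$ for which the intervals $[c_1u/2,\,2C_1u]$ are disjoint. One of these intervals contains $|\hat t-t_*|/\rho_n$ with $P_0$-probability at most $1/Q$. For that $u$, (i) gives $|\hat t-t_f|\ge c_1u\rho_n/2$ with probability at least $1-Q^{-1}-o(1)$. Now apply Lemmas 4.2 and 4.3, and let $Q\to\infty$. □

*The priors.* Let $f_*$ be a density with bounded third derivative. Suppose that $c\omega^2\le f_*\le C\omega^2$ on a fixed neighborhood of an interval $J$ interior to $I$, where $m^{-1/2}\le\omega\le1$. Let $\lambda\to\infty$ with $\lambda\le m$, and put

$$\delta=(m\lambda)^{-1},\qquad A=m^{-\alpha}\lambda^{-2-\alpha}/\log n,\qquad \zeta=A^2/(\lambda\omega^2).$$

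Place $N=\lfloor|J|/\delta\rfloor$ adjacent cells $[x_i,x_i+\delta]$ in $J$. Let $\phi$ be a smooth function supported in $[0,1]$, with $|\phi|\le1$ and $\int\phi=0$. For $|\theta_i|\le1$ set

$$f=f_*+m^{-2}AW,\qquad W(x)=\sum_{i=1}^N\theta_i\phi\{(x-x_i)/\delta\}. \tag{5.2}$$

Then $f$ is a density and $\|f-f_*\|_\alpha\le C/\log n$. Under $\pi_u$ the $\theta_i$ are independent with law $\nu_u=(1-u)\nu_0+u\nu_1$.

**LEMMA 5.2.** *Suppose that $\nu_0$ is symmetric, that $\nu_0$ and $\nu_1$ have the same moments of order less than $k$, and that $\zeta\le1$. Then the squared total variation distance between $P_u$ and $P_0$ is at most $CN(C\zeta)^k+o(1)$, with $C$ independent of $k$.*

**PROOF.** The law of the cell counts, and of the observations outside the cells, does not depend on $\theta$. By Bernstein's inequality, all counts are at most $Cn\delta\omega^2$ with probability tending to one. Given the counts, the cells are independent under $P_u$.

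In a cell with $v\le Cn\delta\omega^2$ observations, the likelihood ratio with respect to $f_*$ is

$$L_u=\int\prod_{l=1}^v\{1+\theta G(X_l)\}\,d\nu_u(\theta).$$

Here $G$ has conditional mean zero, $\sup|G|\le Cm^{-2}A\omega^{-2}\to0$, and $v\sup G^2\le C\zeta$. By Jensen's inequality and the symmetry of $\nu_0$, $L_0\ge\exp(-v\sup G^2)\ge c$. By orthogonality,

$$E_{f_*}(L_u-L_0)^2\le4\sum_{l\ge k}\binom vl(EG^2)^l\le C(C\zeta)^k .$$

This bounds the $\chi^2$ divergence, and hence the squared Hellinger distance, in one cell. Squared Hellinger distances are subadditive over independent cells. □

We make two choices of the parameters.

*Choice (a), for the exponent $e_k<1/2$.* Here $2\alpha k<1$. Take $f_*=f_0$ and $\omega=1$. By (5.1) we may take $J\subset J_0$ with $\int_J\Gamma_k\ne0$. Let

$$\lambda=m^{(1-2\alpha k)/\{(5+2\alpha)k-1\}} .$$

Then $N\zeta^k\le C(\log n)^{-2k}$ and $A^k=m^{-e_k}(\log n)^{-k}$.

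*Choice (b), for the exponent $p\alpha<1/2$.* Take $\lambda=m^\gamma$ with $\gamma$ small, $\omega=A\log n$, and an even $k$ with $(k-1)\gamma>1$. Then $N\zeta^k\le Cm\lambda^{1-k}\to0$. Let $J$ be interior to an interval on which $f_0=0$, and put $f_*=f_0+\omega^2g$. Here $g$ is smooth, is supported in the interior of $I$, has integral zero and equals 1 near $J$. Its negative part is supported in $J_0$.

In both cases let $\int\phi^k\ne0$. Let $\nu_0$ be uniform on $[-1,1]$, and let $\nu_1$ have density $(1+\ell_k)/2$, where $\ell_k$ is the Legendre polynomial. The moments of these laws first differ at order $k$. Put

$$\rho_n=\omega^{p-k}A^k .$$

This equals $m^{-e_k}(\log n)^{-k}$ in (a), and $m^{-p\alpha-p(2+\alpha)\gamma}(\log n)^{-k}$ in (b). As $\gamma$ is arbitrarily small, it remains only to check the hypotheses of Lemma 5.1. Lemma 5.2 gives (i).

Let stars mark quantities computed from $f_*$. We have

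$$b_t=b_t^*+A(V-W),\qquad \dot b_t=\dot b_t^*+A\dot V,\qquad V=K_{t/m}*W .$$

Since $W$ has a primitive bounded by $\delta$,

$$|V|+|\dot V|\le C/\lambda. \tag{5.3}$$

The perturbation affects only points within $C/m$ of $J$. At such points $c\omega\le\sigma\le C\omega$ and $|b_t^*|+|\dot b_t^*|\le C\omega$, while $A=o(\omega)$. Also $|\dot b_t^*|\le C(|b_t^*|+m^{-1})$ everywhere, by (4.1). Hence $|\dot b_t|\le C(|b_t|+\sigma)$ throughout $I$. By Lemma 4.1(i),

$$|M_f''(t)|\le C+C\int_I(|b_t|+\sigma)^{p-2}\dot b_t^2\,dx, \tag{5.4}$$

and this is bounded. Thus (ii) holds.

For (iii), let $t_*$ be a zero of $t\mapsto\int M_f'(t)\,d\pi_0(f)$. By Lemma 4.2 such a zero exists, and $t_*\to t_0$. Take $t=t_*$ in (4.3). Replacing $s_t$ by $s_t^*$ changes $M_f'$ by $O(m^{-2})$. Next expand

$$\Lambda\big(b_t^*+A(V-W),\ \dot b_t^*+A\dot V,\ s_t^*\big)$$

in powers of $A$ up to order $k$. By Lemma 4.1(i), the remainder is $O(\omega^{p-k-1}A^{k+1})=o(\rho_n)$. The terms of order less than $k$ are polynomials in $\theta$ of degree less than $k$, so their means do not depend on $u$. By (5.3), the term of order $k$ is

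$$\frac{(-AW)^k}{k!}\,\partial_b^k\Lambda(b_t^*,\dot b_t^*,s_t^*)+O(\rho_n/\lambda).$$

On $J$, the function $\omega^{k-p}\partial_b^k\Lambda(b_t^*,\dot b_t^*,s_t^*)$ converges uniformly to a limit $\Gamma$. In (a), $\Gamma=\Gamma_k$. In (b), $\Gamma$ is a positive multiple of $\chi_k(0)\ne0$. Therefore

$$\rho_n^{-1}\int M_f'(t_*)\,d\pi_u(f)\to c_0u,\qquad c_0=\frac{(-1)^k}{k!}\int\theta^k\,d(\nu_1-\nu_0)\int\phi^k\int_J\Gamma\ \ne0 .$$

Finally, changing one $\theta_i$ changes $b_t$ and $\dot b_t$ by $O(\delta)$ in $L^1$. Near $J$ the gradient of $\Lambda$ in $(b,d)$ is bounded. By the Efron–Stein inequality, $M_f'(t_*)$ has variance $O(N\delta^2)=O(m^{-1})=o(\rho_n^2)$. This proves (iii), and with it the theorem. □

## 6. Proof of Theorem 2.2

If $e=0$, any selector will do, by Lemma 4.3. So let $e>0$. We may also take $\alpha\le1/2$. Indeed, $e=1/2$ for all $\alpha\ge1/2$, and the bounds on $f$ used below remain true when $\alpha$ is decreased.

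Fix a small $\gamma>0$. We shall construct an estimator $\hat\Lambda(t)$ of $M'(t)$, using the first half of the sample as a pilot. On a pilot event whose probability tends to one uniformly in $f$, it will satisfy

$$\sup_{t\in T}E\big[\,|\hat\Lambda(t)-M'(t)|\ \big|\ \text{pilot}\big]\le m^{-e+p\gamma+o(1)} . \tag{6.1}$$

The selector $\hat t$ minimizes a primitive of $\hat\Lambda$ over $T$.

To see that (6.1) suffices, put

$$\Xi=\sum_{i:\ m^{-1}\le2^{-i}\le2|T|}2^i\int_{T\cap\{|t-t_f|\le2^{-i}\}}|\hat\Lambda-M'|\,dt .$$

The sum has $O(\log n)$ terms. So $\Xi\le m^{-e+2p\gamma}$ with probability tending to one. By Lemma 4.2 and the definition of $\hat t$,

$$c(\hat t-t_f)^2\le M(\hat t)-M(t_f)\le2\Xi\,(|\hat t-t_f|+m^{-1}).$$

Thus $|\hat t-t_f|\le C(\Xi+m^{-1})$ and $M(\hat t)-M(t_f)\le C(\Xi+m^{-1})^2$. Since $e\le1/2$, the theorem follows from Lemma 4.3.

*Step 1: reduction to a polynomial.* Let $\tilde f$ be the pilot kernel estimator with bandwidth $1/m$. Put $\tilde\sigma=(\kappa\tilde f+m^{-2})^{1/2}$ and $\tilde s=t^{-1/2}\tilde\sigma$. By Bernstein's inequality on a fine grid, we may work on the event $\sup_I|\tilde f-f|\le m^{-2}\log n$. On this event

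$$|\tilde\sigma-\sigma|\le Cm^{-1}\log n. \tag{6.2}$$

Choose a set $\Omega\subset I$, a center $\tilde b(x)$, a scale $S(x)$ and a degree $k_*$ as follows.

(i) If $p$ is even, take $\Omega=I$, $\tilde b=0$, $S=1$ and $k_*=p-1$.

(ii) If $p$ is not even and (P) holds, take $\Omega=I$, $\tilde b=0$, $S=1$ and $k_*=\lfloor\log n/\log\log n\rfloor$. For small $\eta_0$ we have $\sigma\ge c$ on $I$.

(iii) If $p$ is not even and (Z) holds, let $\gamma<\alpha$ and $\omega=m^{\gamma-\alpha}$. Let $\tilde\beta$ be $\mu/2$ times the second derivative of the pilot estimator with bandwidth $m^{\gamma-1}$. Take

$$\Omega=\{x\in I:|\tilde\beta|+\tilde\sigma\ge\omega\},\quad \tilde b=t^2\tilde\beta,\quad S=\min(1,|\tilde\beta|+\tilde\sigma),\quad k_*=\lceil1/\gamma\rceil .$$

In (iii), $\tilde\beta$ has bias $O(m^{(\gamma-1)\alpha})$. By (4.2), its variance is at most $C(\sigma+m^{\gamma-1})^2m^{-5\gamma}$, and its summands are $O(m^{-2})$. By Bernstein's inequality again, we may assume that

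$$|\tilde\beta-\beta|\le Cm^{-\gamma/2}(\omega+\sigma)\quad\text{on }I .$$

Combine this with (4.1) and (6.2). Off $\Omega$ we obtain $|b_t|+|\dot b_t|+\sigma\le C\omega$, so that $|\Lambda|\le C\omega^p\le Cm^{-e+p\gamma}$. On $\Omega$ we obtain

$$|b_t-\tilde b|\le Cm^{-\gamma/2}S,\qquad cS\le|b_t|+\sigma\le CS .$$

In all three cases, on $\Omega$,

$$m^{-\alpha}\le S\le1,\qquad |b_t-\tilde b|+|\dot b_t|+\sigma\le CS. \tag{6.3}$$

By Lemma 4.1(i) and (6.2), replacing $s_t$ by $\tilde s$ changes $\Lambda$ by $O(m^{-1}\log n)$ on $\Omega$. In case (i) this is clear because $\Lambda$ is a polynomial. Now expand in $b$ about $\tilde b$, with coefficients

$$c_{1k}=\frac{\Psi_{k+1}(\tilde b,\tilde s)}{k!},\qquad c_{0k}=-\frac{\tilde s^2\,\Psi_{k+2}(\tilde b,\tilde s)}{2t\,k!}.$$

The remainder after degree $k_*$ is zero in case (i). It is at most $C^{k_*}(k_*!)^{-1/2}=n^{-1/2+o(1)}$ in case (ii), and at most $Cm^{-\gamma k_*/2}\le Cm^{-1/2}$ in case (iii). Hence

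$$M'(t)=\sum_{k=0}^{k_*}\int_\Omega(c_{0k}+c_{1k}\dot b_t)(b_t-\tilde b)^k\,dx+O(m^{-e+p\gamma}). \tag{6.4}$$

Lemma 4.1 also gives

$$|c_{ik}|\le C^{k+1}(k!)^{-1/2}S^{p-i-k},\qquad i=0,1,\quad k\le k_*. \tag{6.5}$$

Constants in the rest of this section do not depend on $k$.

*Step 2: the estimator.* The kernel $L=(4K-K_2)/3$ is symmetric, with integral one and second moment zero. Put

$$G_0=m^2(K_{t/m}-L_{1/m}),\qquad G_j=m^2(L_{2^{1-j}/m}-L_{2^{-j}/m}),\quad j\ge1,$$

and let $a_j=G_j*f-\tilde b\,1_{\{j=0\}}$. Then $\dot b_t=\dot G_0*f$ and $b_t-\tilde b=\sum_{j\ge0}a_j$. By Taylor's theorem and (6.3), on $\Omega$,

$$|a_0|\le CS,\qquad |a_j|\le Cm^{-\alpha}2^{-(2+\alpha)j}\le CS\,4^{-j},\quad j\ge1. \tag{6.6}$$

For each $k\le k_*$, form $k+1$ disjoint groups of size $\lfloor n/(2k+2)\rfloor$ from the second half of the sample. Let their empirical measures be $P^{(0)},\dots,P^{(k)}$, and put

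$$\dot\xi=\dot G_0*P^{(0)},\qquad \xi_j^{(l)}=G_j*P^{(l)}-\tilde b\,1_{\{j=0\}} .$$

For a vector $\mathbf j=(j_1,\dots,j_k)$ of nonnegative integers, write $|\mathbf j|=\sum j_l$. When $k=0$, take $|\mathbf j|=\max\mathbf j=0$. Let $\Omega_{\mathbf j}$ be empty if $2^{|\mathbf j|}>m$, and otherwise let

$$\Omega_{\mathbf j}=\{x\in\Omega:\ S(x)^{2p}\,2^{|\mathbf j|-\max\mathbf j}\le m^{1-2e}\}. \tag{6.7}$$

The estimator is

$$\hat\Lambda(t)=\sum_{k=0}^{k_*}\sum_{\mathbf j}\int_{\Omega_{\mathbf j}}(c_{0k}+c_{1k}\dot\xi)\prod_{l=1}^k\xi^{(l)}_{j_l}\,dx .$$

Since $k_*=o(\log n)$, we have $C^{k_*}=m^{o(1)}$. For the same reason, the number of pairs $(k,\mathbf j)$ with $2^{|\mathbf j|}\le m$ is at most

$$(k_*+1)\binom{\lfloor\log_2m\rfloor+k_*}{k_*}=m^{o(1)}. \tag{6.8}$$

*Step 3: bias.* Expand $(\sum a_j)^k$ in (6.4). Given the pilot, the mean of $\hat\Lambda$ is the resulting sum, except that the term $\mathbf j$ is omitted at points outside $\Omega_{\mathbf j}$.

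If $2^{|\mathbf j|}>m$, then $4^{-|\mathbf j|}\le m^{-1}2^{-|\mathbf j|}$. By (6.5) and (6.6), all such terms together contribute at most

$$m^{-1}\sum_kC^{k+1}2^k(k!)^{-1/2}=O(m^{-1}).$$

Any other omitted term violates the inequality in (6.7). It therefore has $l\ge2$ nonzero indices, and $|\mathbf j|-\max\mathbf j\le|\mathbf j|(l-1)/l$. Its size is at most $C^{k+1}$ times

$$S^{p-l}m^{-\alpha l}2^{-(2+\alpha)|\mathbf j|}\le S^{p-l}m^{-\alpha l}\big(m^{1-2e}S^{-2p}\big)^{-(2+\alpha)l/(l-1)}. \tag{6.9}$$

At $S=1$, the right side is at most $m^{-e}$ exactly when

$$\alpha l(l-1)+(2+\alpha)l\ge e\{(5+2\alpha)l-1\}.$$

This is the inequality $e\le e_l$, which holds because $l$ is admissible. Only in case (iii) can $S$ be less than 1. There, at $S=m^{-\alpha}$, the right side of (6.9) is at most $m^{-p\alpha}\le m^{-e}$. Being a power of $S$, it is at most $m^{-e}$ on all of $[m^{-\alpha},1]$. In view of (6.8), the omitted terms contribute at most $m^{-e+o(1)}$.

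*Step 4: variance.* By (4.2),

$$\int G_j(x-y)^2f(y)\,dy\le Cn2^j\sigma(x)^2 .$$

Also $G_j*f$ is bounded and $S\ge1/m$. Hence, given the pilot, for $x,y\in\Omega$,

$$|\operatorname{cov}\{\xi^{(l)}_j(x),\xi^{(l)}_j(y)\}|\le C(k+1)S(x)S(y)\,2^j\big[1_{\{|x-y|\le C2^{-j}/m\}}+m^{-3}\big]. \tag{6.10}$$

The same bound holds for $\dot\xi$, which we treat as one more factor with $j=0$. Every factor has mean at most $CS$ in absolute value.

Consider the covariance between the values at $x$ and $y$ of a product of these independent factors. It is a sum over nonempty sets $\mathscr A$ of factors. Those in $\mathscr A$ contribute their covariances, and the others contribute their means at $x$ and at $y$. In each summand, keep the bracket in (6.10) for the largest $j$ in $\mathscr A$, and bound the other brackets by 2. Since $2^j\le m$, the retained bracket has double integral at most $C2^{-j}/m$. Moreover,

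$$\sum_{\mathscr A}j-\max_{\mathscr A}j\le|\mathbf j|-\max\mathbf j .$$

By (6.5) and (6.7), the variance of the term $(k,\mathbf j)$ of $\hat\Lambda$ is therefore at most

$$C^{k+1}\frac{(k+1)^{k+1}}{k!}\,m^{-1}2^{|\mathbf j|-\max\mathbf j}\sup_{\Omega_{\mathbf j}}S^{2p}\le C_1^{k+1}m^{-2e}.$$

Adding standard deviations and using (6.8) gives $m^{-e+o(1)}$. This proves (6.1). □

## 7. Proof of Theorem 2.3

*Lower bound.* Use (5.2), with $f_*=f_0+\omega^2g$ as in choice (b). Take $\phi(y)=\sin^3(2\pi y)$ on $[0,1]$. Its extension by zero is $C^2$, which is all that is needed when $\alpha=0$. Let $k$ be the least odd integer exceeding $\log n$, and put

$$\lambda=k^{11},\qquad A=\lambda^{-2}/\log n,\qquad \omega=Ak^{-5},\qquad \rho_n=\omega/k .$$

Then $\zeta=1/k$, and $\rho_n$ is of exact order $(\log n)^{-29}$.

Let $\nu_1$ and $\nu_0$ be uniform on the zeros of the Chebyshev polynomials of degrees $k$ and $k+1$, respectively. Both laws are symmetric. By Gauss quadrature, both have the moments of the arcsine law up to order $2k-1$. Since $N(C/k)^{2k}\to0$, Lemma 5.2 gives hypothesis (i) of Lemma 5.1. By (5.4), $|M_f''|\le C+CA^2/\omega$, which is bounded. This gives (ii).

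Let $\varphi$ be the standard normal density. For $p=1$ we have $|\Psi_1|\le1$ and $\Psi_2(b,s)=2s^{-1}\varphi(b/s)$. Near $J$ we have $b_t^*=\dot b_t^*=0$, so by (5.3),

$$\Lambda(b_t,\dot b_t,s_t)=-t^{-1}s_t^*\,\varphi(AW/s_t^*)+O(A/\lambda+m^{-1}).$$

The error here is $o(\rho_n)$.

Now $\nu_1\{0\}=1/k$ and $\nu_0\{0\}=0$. Every other atom of either law has $|\theta|\ge1/(k+1)$. At such an atom $A|\theta|/s_t^*\ge ck^4$, and hence

$$\int_0^1\varphi\{A\theta\phi(y)/s_t^*\}\,dy\le Ck^{-4/3}=o(1/k).$$

Define $t_*$ as in Section 5. It follows that

$$\rho_n^{-1}\int M_f'(t_*)\,d\pi_u(f)\to-u\,|J|\,\kappa^{1/2}t_0^{-3/2}\varphi(0).$$

The main term in $\Lambda$ contributes a sum of $N$ independent variables, each of size $O(\delta)$. Its variance is $O(m^{-1})$, so (iii) holds. Apply Lemma 5.1 with $r_n=(\log n)^{-30}$.

*Upper bound.* Now let $\omega=(\log n)^{-1/20}$ and $\Omega=\{x\in I:\tilde\sigma\ge\omega\}$. On $\Omega$, use the construction of case (ii) in Section 6, with $e=2/5$. By Lemma 4.1(ii), the coefficient bounds (6.5) and the errors in Step 1 grow by a factor of at most $\omega^{-k_*-3}=m^{1/4+o(1)}$. So $\hat\Lambda(t)$ estimates $\int_\Omega\Lambda$ with conditional mean absolute error at most $m^{-3/20+o(1)}$.

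Off $\Omega$ we have $\sigma\le2\omega$, and so $\Psi(b_t,s_t)=|b_t|+O(\omega)$. Let $P'$ be the empirical measure of the second half of the sample, and put

$$\check b_t=m^2(K_{t/m}-K_{h_1})*P',\qquad h_1=\omega^{2/5}/m .$$

The bias of $\check b_t$ is $O(\omega^{4/5})$. By (4.2), the term containing $K_{h_1}$ has standard deviation $O(\sigma\omega^{-1/5})$. The other term and its $t$ derivative have standard deviation $O(\sigma)$. Hence $E\sup_T|\check b_t-b_t|\le C\omega^{4/5}$ off $\Omega$.

Let $\hat t$ minimize the sum of $\int_{I\setminus\Omega}|\check b_t|\,dx$ and a primitive of $\hat\Lambda$. Uniformly in $t$ and $f$, this criterion differs from $M(t)$ by a term not depending on $t$, plus $O_p(\omega^{4/5})$. By Lemmas 4.2 and 4.3,

$$R=O_p\{(\log n)^{-1/25}\},\qquad B=O_p\{(\log n)^{-1/50}\},$$

uniformly in $f$. □

## APPENDIX

### Proofs of the lemmas in Section 4

**PROOF OF LEMMA 4.1.** By homogeneity it suffices to prove (i) when $|b|+s=1$. The bound is clear for $s\ge1/2$. For $s<1/2$, write $|y|^p$ as a smooth function with polynomially bounded derivatives, plus a bounded function supported in $[-1/4,1/4]$. Differentiate the first part under the expectation. For the second part, differentiate the normal density, whose derivatives are bounded because $|y-b|\ge1/4$.

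For (ii), apply the Cauchy–Schwarz inequality to

$$\Psi_k=s^{-k}E\{|b+sZ|^pH_k(Z)\},$$

where $H_k$ is the Hermite polynomial, with $EH_k(Z)^2=k!$. It follows also that $\psi$ is entire.

The identities $\Psi=s^p\psi(b/s)$ and $\partial_s\Psi=s\Psi_2$ give

$$\psi^{(k+2)}(z)=(p-k)\psi^{(k)}(z)-z\psi^{(k+1)}(z).$$

This yields the formula in (iii). It also shows that, when $p$ is not even, $\psi^{(k)}(0)\ne0$ for all even $k$. The $i$th Taylor coefficient of $\chi_k$ is $5i+k-p$ times that of $\psi^{(k)}$. If $p$ is not even, infinitely many of these are nonzero. If $p$ is even and $k<p$, the one with $i=p-k$ is nonzero. □

**PROOF OF LEMMA 4.2.** Put $w=t^{5/2}$, and let $\|\cdot\|$ be the $L^p$ norm over $x\in I$ and $Z$. Then $M^{1/p}=w^{-1/5}F(w)$ and $M_0^{1/p}=w^{-1/5}F_0(w)$, where

$$F(w)=\|t^{1/2}b_t+\sigma Z\|,\qquad F_0(w)=\|w\beta_0+(\kappa f_0)^{1/2}Z\| .$$

The function $F_0$ is positive, convex and strictly increasing on $[0,\infty)$. So $wF_0'-F_0/5$ is strictly increasing. Since $M_0\to\infty$ at $0$ and at $\infty$, its minimizer exists and is unique.

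Let $\eta'=\|f-f_0\|_\alpha^{1/2}+m^{-1}$, and let $w$ range over a compact subset of $(0,\infty)$. The formula for $\ddot b_t$ shows that $t^{1/2}b_t-w\beta_0$ and its first two $w$ derivatives are $O(\eta')$. Hence $|F-F_0|\le C\eta'$. The triangle inequality, applied to second differences, gives $F''\ge-C\eta'$. So for small $\eta'$,

$$F'(w)\ge\frac{F(w)-F(w/2)}{w/2}-C\eta'\ge c,\qquad (wF'-F/5)'=wF''+\tfrac45F'\ge c_1 .$$

Now $M'$ equals $wF'-F/5$ times a factor lying between two positive constants. Also $|M-M_0|\le C\eta'$ on $T$. All the remaining assertions follow. □

For the last two proofs, let the number of observations be Poisson with mean $n$, keeping the divisor $n$ in $\hat f_h$. Write $U\prec a$ if

$$P(|U|>n^\varepsilon a)=O(n^{-\ell})\quad\text{for all }\varepsilon,\ell>0,$$

uniformly in the parameters. The Poisson count equals $n$ with probability at least $cn^{-1/2}$, so such statements transfer to the original model. Three facts will be used.

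First, $\partial_t^i(Y_t-b_t)(x)$ is a compensated Poisson integral, with jumps $O(m^{-2})$ and variance $O(\sigma(x)^2)$. Bernstein's inequality on a grid, and the Hölder continuity of $K''$, give

$$\sup_{t,x}\ \sigma(x)^{-1}|\partial_t^i(Y_t-b_t)(x)|\prec1,\qquad i=0,1,2. \tag{A.1}$$

The variables concerned are bounded by polynomials in $n$ and the Poisson count. So (A.1) also bounds their moments, up to factors $n^\varepsilon$. It further allows the bounds below, proved for fixed $t$ and $t'$, to be made uniform by using a grid of mesh $m^{-2}$.

Second, suppose that $V(x)$ depends only on the observations within $C/m$ of $x$. Cut $I$ into blocks of length about $1/m$. These fall into a bounded number of families of independent blocks. For independent centered variables and $\ell\ge2$, Rosenthal's (1970) inequality states that

$$E\Big|\sum U_i\Big|^\ell\le C_\ell\Big\{\Big(\sum EU_i^2\Big)^{\ell/2}+\sum E|U_i|^\ell\Big\}.$$

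With $\|\cdot\|_\ell$ denoting the moment norm, it gives

$$\Big\|\int_I(V-EV)\Big\|_\ell\le C_\ell\Big\{m^{-1/2}\sup_x\|V(x)\|_2+m^{-1+1/\ell}\sup_x\|V(x)\|_\ell\Big\}. \tag{A.2}$$

Third, consider a compensated Poisson integral of a function $G$, with unit variance. Its Wasserstein distance from the standard normal law is at most the integral of $|G|^3$ against the intensity (Peccati, Solé, Taqqu and Utzet (2010)). After rescaling,

$$Y_t(x)\text{ is within Wasserstein distance }Cm^{-2}\text{ of }N(b_t,v_t), \tag{A.3}$$

where $v_t=t^{-1}\int K(u)^2f(x-tu/m)\,du$. By the symmetry of $K$, $|v_t-s_t^2|\le Cm^{-2}$. Thus $|v_t^{1/2}-s_t|\le Cm^{-2}/\sigma\le C/m$. Truncating $|y|^p$ at a small power of $n$, we obtain, for bounded $a$ and every $\varepsilon>0$,

$$E|Y_t(x)-a|^p=\Psi(b_t-a,s_t)+O(m^{-2+\varepsilon}+m^{-2}/\sigma). \tag{A.4}$$

**PROOF OF LEMMA 4.3.** By (A.4), $ED=M+O(m^{-1})$. Apply (A.2) to $V=|Y_t|^p$ and to $V=|Y_t|^p-|Y_{t_f}|^p$, using (A.1). Uniformly in $t$, this gives $D-M\prec m^{-1/2}$ and

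$$D(t)-D(t_f)-M(t)+M(t_f)\prec m^{-1/2}|t-t_f|+m^{-1}.$$

By Lemma 4.2,

$$n^\varepsilon m^{-1/2}|t-t_f|\le\tfrac12\{M(t)-M(t_f)\}+Cn^{2\varepsilon}m^{-1}.$$

This proves the stated inequalities with $D(t_f)$ in place of $\min D$. It also shows that $0\le D(t_f)-\min D\le Cn^{2\varepsilon}m^{-1}$. Take $\varepsilon$ small. □

**PROOF OF LEMMA 4.4.** We use an elementary bound. Let $a\le a'\le1\le H$, and suppose that

$$|y_i|\le H,\qquad |y_1-y_2|\le a,\qquad |y_2-y_4|\le a',\qquad |y_1-y_2-y_3+y_4|\le a'' .$$

Then

$$\big||y_1|^p-|y_2|^p-|y_3|^p+|y_4|^p\big|\le CH^p\{a''+a\min(1,a'/|y_2|)\}. \tag{A.5}$$

To see this, replace $y_3$ by $y_4+y_1-y_2$, at a cost of $CH^pa''$. Then use the first derivative of $|y|^p$ if $|y_2|\le4a'$, and the second derivative otherwise.

We first show that

$$\nabla_0(t)-\nabla_0(t')\prec r,\qquad |t-t'|\le2r. \tag{A.6}$$

Put $S=|\beta_0|+\sigma$. By (A.1) and (4.1) with $\alpha=1$, we have $\dot Y_t\prec S$ and $\ddot Y_t\prec1$. So (A.5) shows that the integrand of $r\{\nabla_0(t)-\nabla_0(t')\}$ is $\prec r^2+U$, where

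$$U=rS\min(1,\,rS/|Y_t|).$$

If $S\le C_1/m$, then $U\le C_1r/m\le Cr^2$. Otherwise, for large $C_1$, we have $|b_t|+v_t^{1/2}\ge cS$. The normal law in (A.3) then gives mass at most $Cy/S$ to $[-y,y]$, for every $y>0$. Since $U$ is a 1-Lipschitz function of $Y_t$, it follows that $EU\le Cr^2\log n$. Also $0\le U\le Cr$ and $r\ge1/m$. Thus (A.2) gives $\int_IU\prec r^2$, which proves (A.6).

Next let $V$ be the integrand of $r\{\nabla_0(t)-\nabla_q(t)\}$. It vanishes off the support of $g$, and $\sigma\ge c$ on that support. By (A.5),

$$V\prec r\min(1,\tau/|Y_t|).$$

By (A.3), $E\min(1,\tau/|Y_t|)^2\le C\tau+Cm^{-2}/\tau\le C\tau$. So (A.2) gives

$$\int_I(V-EV)\prec r(m^{-1/2}\tau^{1/2}+m^{-1}),$$

and this is $o_p(r\tau)$.

By (A.4), $EV$ is within $O(m^{-2+\varepsilon})=o(r\tau)$ of the corresponding mixed difference of $\Psi(b_t-a,s_t)$, taken over $[t,t+r]$ and between $a=0$ and $a=q\tau g$. By the mean value theorem, that difference equals $q\tau r\{g\Gamma_1+o(1)\}$. Hence

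$$\nabla_0(t)-\nabla_q(t)=q\tau\int g\Gamma_1+o_p(\tau),$$

uniformly for $|t-t_0|\le\varepsilon_n+2r$. Since $r/\tau=m^{-\gamma}\log n$, combining this with (A.6) completes the proof. □
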